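# Extended Justified Representation Is Incompatible with Truthful Project Submission

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a project submission game, proposers choose which of their projects to enter into a participatory budgeting election, and each wants as much of the budget as possible. We ask whether a proportional rule can make it optimal to submit everything. For extended justified representation (EJR) the answer is negative, even for unit costs, two proposers, and rules that randomize and know who owns each project. For each $p\ge2$ and $\varepsilon>0$, we construct a game with $p$ proposers in which, under every EJR rule, any proposer can obtain a $1-\varepsilon$ fraction of the budget by withholding projects while the others submit all of theirs. In every equilibrium of this game, the outcome satisfies EJR with respect to all potential projects with probability at most $1/p+\varepsilon$. In contrast, a deterministic exponential-time rule that knows the owners makes full submission dominant and guarantees proportional justified representation (up to any project, for arbitrary costs) in every equilibrium. For unit costs and laminar preferences, EJR itself is attainable.

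## 1 Introduction

A proportional voting rule promises each cohesive group of voters a fair part of the budget. This promise concerns only the projects on the ballot, and the ballot is assembled by proposers with interests of their own. If a proposer profits from holding back a popular project, then its supporters never get to vote for it.

Consider a town with nine voters that can fund three projects of equal cost. A library association has prepared projects $L_1,L_2,L_3$, and a sports club has prepared $S_1,S_2$ (see Table 1). The town uses the Method of Equal Shares (MES) [14] and breaks ties in the order of the table. If everything is submitted, then MES funds only $L_1$ and $S_1$. If the association withholds $L_1$, then MES funds $L_2$, $L_3$, and $S_2$. So the association doubles its funding by hiding the most popular project in town.

**Table 1.** The projects in the example and their supporters.

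| Project | $L_1$ | $L_2$ | $L_3$ | $S_1$ | $S_2$ |
|---|---|---|---|---|---|
| Supporters | 1, 2, 3, 4 | 1, 2, 5 | 3, 4, 6 | 5, 6, 7 | 7, 8, 9 |

This example is easy to repair. The outcome $\{L_2,L_3,S_2\}$ is proportional even when $L_1$ is present, so a better rule could select it right away. One may hope that such a repair always exists, especially since the town knows who submitted what.

Faliszewski et al. [11] modeled these situations as *project submission games*. They showed that under the greedy approval rule, Phragmén's rule, and MES such games may lack pure Nash equilibria, and that deciding whether one exists is intractable. For the two proportional rules this holds even with unit costs. Their results concern particular rules, so they leave open whether the difficulty lies in these rules or in proportionality itself. Our goal is to answer this question. We make the following assumptions:

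1. As in [11], the voters are sincere, their approval of a project does not depend on what else is submitted, and each proposer maximizes the total cost of their funded projects.
2. The designer is unrestricted. A rule may use the identities of the proposers, randomize, leave money unspent, and take any amount of time.

We call a rule *submission-proof* if no proposer ever gains by withholding projects. The answer turns out to separate the two standard proportionality axioms.

**Extended justified representation (EJR).** No EJR rule is submission-proof, even for two proposers and unit costs. Indeed, there is a single game in which, under every EJR rule, each proposer can take almost the whole budget by withholding (Theorem 4.1). With many proposers, every equilibrium of such a game is very likely to violate EJR with respect to the projects that could have been submitted. With seven proposers, the impossibility extends to approximations of EJR better than $29/30$ (Theorem 4.4). If the proposers' project sets are private, then no mechanism of any kind guarantees EJR in equilibrium (Theorem 4.5).

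**Proportional justified representation (PJR).** A simple exponential-time rule that knows the owners is submission-proof. In each of its equilibria, the outcome satisfies PJR with respect to all potential projects, in the "up to any project" form if costs are arbitrary (Theorem 5.1). For unit costs, one can also obtain a logarithmic approximation of EJR, and exact EJR under laminar preferences.

Our main contribution is the impossibility. The positive results adapt known techniques and mark its limits. Section 6 describes related work.

## 2 Preliminaries

An *election* $E=(C,V,B)$ consists of a set $C$ of projects, a set $V$ of $n$ voters, and a budget $B$. Each project $c$ has a cost, $\mathrm{cost}(c)>0$, and a set $S(c)\subseteq V$ of voters who approve it. An *outcome* is a set $W\subseteq C$ with $\mathrm{cost}(W)\le B$. In the *multiwinner* setting, all costs are $1$ and $B$ is an integer. Preferences are *laminar* if any two sets $S(c)$ and $S(d)$ are nested or disjoint.

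**Proportionality.** In the multiwinner setting, a group $G\subseteq V$ is *$\ell$-cohesive*, for a positive integer $\ell$, if $|G|\ge \ell n/B$ and at least $\ell$ projects are approved by all of its members. An outcome $W$ satisfies:

- *EJR* [2] if every $\ell$-cohesive group contains a voter who approves at least $\ell$ projects of $W$;
- *$\lambda$-EJR*, for $\lambda\in(0,1]$, if every $\ell$-cohesive group contains a voter who approves at least $\lfloor\lambda\ell\rfloor$ projects of $W$;
- *PJR* [16] if, for every $\ell$-cohesive group, at least $\ell$ projects of $W$ are approved by some member of the group.

EJR implies PJR. It is satisfied, e.g., by Proportional Approval Voting [2] and by MES [14].

For arbitrary costs we use *PJR up to any project* (PJR-x) [3]. It requires the following whenever all members of a group $G$ approve a set $T\subseteq C$ with $\mathrm{cost}(T)\le |G|B/n$. For each $c\in T\setminus W$, the projects of $W$ approved by some member of $G$ must cost more than $\mathrm{cost}(T)-\mathrm{cost}(c)$ in total. For unit costs, this is PJR.

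**Affordability.** Suppose that each voter holds some amount of virtual money. A set of projects is *affordable* if its cost can be covered from this money so that each project is paid for only by its supporters. This can be tested by a maximum flow computation.

## 3 Submission-Proof Rules

A *project submission game* (PSG) [11] is an election $(C,V,B)$ together with a partition of $C$ into sets $P_1,\dots,P_p$, one for each proposer. Proposer $j$ submits a nonempty set $s_j\subseteq P_j$. A *rule* receives the sets $s_1,\dots,s_p$, the costs and supporters of the submitted projects, the voters, and the budget. It returns a possibly random outcome $W\subseteq s_1\cup\dots\cup s_p$. The utility of proposer $j$ is the expected value of $\mathrm{cost}(W\cap P_j)$. The rules considered in [11] are a special case, as they are deterministic and ignore ownership.

A rule satisfies an axiom if every outcome that it may return satisfies the axiom in the election formed by the submitted projects. We also need a notion that accounts for the withheld projects. An outcome satisfies *full EJR* if it satisfies EJR in the election $(C,V,B)$. Full $\lambda$-EJR and full PJR-x are defined analogously.

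**Definition 3.1.** A rule is *submission-proof* if $(P_1,\dots,P_p)$ is a Nash equilibrium of every PSG.

Equivalently, submitting everything is always a weakly dominant strategy. Indeed, whatever the other proposers submit, these are their complete project sets in some smaller game.

By an *equilibrium* we mean a distribution over strategy profiles such that no proposer gains in expectation by switching to a fixed strategy. This is the coarse correlated equilibrium. It always exists, and it includes all pure and mixed Nash equilibria.

## 4 The Impossibility of EJR

We begin with our main result. Note that the game does not depend on the rule.

**Theorem 4.1.** *For each $p\ge2$ and $\varepsilon\in(0,1/2)$, there is a multiwinner PSG with $p$ proposers such that, under every rule satisfying EJR:*

1. *each proposer has a strategy that gives them utility at least $(1-\varepsilon)B$ when the others submit all their projects;*
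2. *in every equilibrium, the outcome satisfies full EJR with probability at most $1/p+\varepsilon$.*

*In particular, no submission-proof rule satisfies EJR, even for two proposers.*

The idea is as follows. Almost all voters live in small districts and are indifferent between the proposers. Each proposer also has a few supporters of their own, called guests. A guest takes part in two claims under EJR, one with a district and one with other guests, and the budget is too small to meet these claims separately. The rule can meet both only by serving the districts with the projects of the guests' proposer. Each proposer also has flagship projects, which satisfy their guests so well that both claims disappear. Hence, a proposer who is the only one to withhold the flagships wins almost all the district money.

*Construction:* We use integer parameters $r\ge1$, $q\ge2$, $N$, and $L\ge1$. Let

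$$a=(r+1)q-1,\qquad b=rq,\qquad D=a+pr,$$

and assume that $N\ge p+b$. There are $N$ districts. District $i$ contains a set $X_i$ of $a$ *residents* and, for each proposer $j$, exactly $r$ *guests of $j$*. Let $Y_j$ be the set of all $rN$ guests of $j$. There are $n=DN$ voters, and the budget is $B=Ln$. Proposer $j$ owns $B$ copies of each of the following unit-cost projects:

1. for each district $i$ and each guest $y$ of $j$ in this district, a *local project* of district $i$, approved by $X_i\cup\{y\}$;
2. for each set $K\subseteq Y_j$ of size $b$, a *club project*, approved by $K$;
3. a *flagship project*, approved by $Y_j$.

We say that proposer $j$ *withholds* if they submit all their local and club projects and no flagship project.

It is convenient to give each project *weight* $1/L$. Then every outcome has weight at most $n$, and the $B$ copies of a project have weight $n$. For an outcome $W$, let $\mathrm{sat}(v)$ be the weight of the projects in $W$ that voter $v$ approves. We call $W$ *$\lambda$-fair* for a set $C'$ of projects if the following holds:

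> If all members of a nonempty group $G$ approve a subset of $C'$ of weight $t\ge1$, then some $v\in G$ has $\mathrm{sat}(v)\ge\lambda\min(|G|,t)$.

Such a group is $\ell$-cohesive for $\ell=L\min(|G|,t)$, and we have $\ell\ge L$. Thus EJR implies $1$-fairness, and $\lambda$-EJR implies $(\lambda-1/L)$-fairness.

*Correctness:* The first lemma bounds what a withholding proposer must receive.

**Lemma 4.2.** *Let $1\le F\le rN$. Suppose that proposer $j$ withholds and that the strategy of every other proposer includes flagship projects of weight at least $F$. In every outcome that is $\lambda$-fair for the submitted projects, the funded local projects of $j$ have weight*

$$x\ \ge\ b\,\bigl(\lambda(a+r+1)(N-p-b)+\lambda(p-1)F-n\bigr).$$

*Proof.* For each $k\ne j$, fairness applied to $Y_k$ gives a guest $y_k\in Y_k$ with $\mathrm{sat}(y_k)\ge\lambda F$. Further, fewer than $b$ guests of $j$ have satisfaction below $\lambda b$, since any $b$ of them approve all copies of a submitted club project.

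Call a district *regular* if it contains none of the voters $y_k$ and each guest of $j$ in it has satisfaction at least $\lambda b$. The set $R$ of regular districts has size at least $N-p-b$.

Fix $i\in R$. Let $z_i$ be the weight of the funded local projects of district $i$, regardless of their owners. Let $\sigma_i$ be the total satisfaction of the $r$ guests of $j$ in this district. Every resident in $X_i$ has satisfaction exactly $z_i$, so fairness applied to $X_i$ gives $z_i\ge\lambda a$. We claim that

$$z_i+\frac{\sigma_i}{b}\ \ge\ \lambda(a+r+1). \tag{1}$$

We consider two cases.

- If $z_i\ge\lambda(a+1)$, then (1) holds because regularity gives $\sigma_i\ge\lambda rb$.
- If $z_i<\lambda(a+1)$, take any guest $y$ of $j$ in district $i$. The $a+1$ voters of $X_i\cup\{y\}$ approve all copies of a submitted local project, so one of them has satisfaction at least $\lambda(a+1)$. This voter is not a resident, so it is $y$. Summing over the $r$ guests gives $\sigma_i\ge\lambda r(a+1)=\lambda(r+1)b$. Together with $z_i\ge\lambda a$, this yields (1).

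Next, let $w$ be the weight of the funded club projects of $j$. The guests of $j$ approve only projects of $j$, and none of $j$'s flagships is submitted. Each local project of $j$ is approved by one guest and each club project by $b$ guests. Hence,

$$\sum_{i\in R}\sigma_i\ \le\ x+bw. \tag{2}$$

Finally, for $k\neq j$, voter $y_k$ approves only projects of proposer $k$, and none of them is a local project of a regular district. So the following sets are pairwise disjoint: the local projects of regular districts, the club projects of $j$, and, for each $k\ne j$, the projects approved by $y_k$. The outcome has weight at most $n$, so

$$\sum_{i\in R}z_i+w+\lambda(p-1)F\ \le\ n. \tag{3}$$

Summing (1) over $R$ and then applying (2) and (3), we obtain

$$\lambda(a+r+1)(N-p-b)\ \le\ \sum_{i\in R}z_i+w+\frac xb\ \le\ n-\lambda(p-1)F+\frac xb. \qquad\square$$

The second lemma shows that an outcome that is fair for all projects must use the flagships.

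**Lemma 4.3.** *If an outcome is $\mu$-fair for the set $C$ of all projects, where $\mu\in(0,1]$, then for each proposer $k$ it contains flagship projects of $k$ of weight at least $\mu rN-2\sqrt{bn}$.*

*Proof.* Let $F_k$ be this weight and let $d=\sqrt{bn}$. We may assume that $rN>d$, as otherwise the claim is trivial. Apart from the flagships of $k$, each project is approved by at most $b$ members of $Y_k$. Hence,

$$\sum_{y\in Y_k}\bigl(\mathrm{sat}(y)-F_k\bigr)\le bn=d^2.$$

All terms are nonnegative, so at most $d$ of them exceed $d$. Thus at least $rN-d$ guests of $k$ have satisfaction at most $F_k+d$. They all approve the flagships of $k$, which have weight $n$. Fairness gives $F_k+d\ge\mu(rN-d)\ge\mu rN-d$. $\square$

Now fix $p,r,q$ and $\lambda,\mu\in(0,1]$, and let $N$ grow. Say that a proposer is *$\mu$-forthcoming* if they submit flagship projects of weight at least $F=\mu rN-2\sqrt{bn}$. A proposer who submits everything is $1$-forthcoming.

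Recall that $n=DN$ and that weight $x$ corresponds to utility $xB/n$. By Lemma 4.2, if $j$ withholds and the others are $\mu$-forthcoming, then every outcome that is $\lambda$-fair for the submitted projects gives $j$ utility at least

$$\bigl(g(\lambda,\mu)-O(N^{-1/2})\bigr)B,\qquad\text{where}\quad g(\lambda,\mu)=\frac bD\bigl(\lambda(a+r+1)+\lambda\mu(p-1)r-D\bigr). \tag{4}$$

The error term does not depend on $L$.

*Proof of Theorem 4.1.* We have

$$g(1,1)=\frac bD=\frac{rq}{(r+1)q-1+pr},$$

which tends to $r/(r+1)$ as $q$ grows. Choose $r$, then $q$, and then $N$ so large that the bound (4) for $\lambda=\mu=1$ is at least $(1-\varepsilon)B$. The choice of $L$ is arbitrary. This proves the first part.

For the second part, take an equilibrium and let $\pi$ be the probability that its outcome satisfies full EJR. Only submitted projects can be funded, so by Lemma 4.3 all proposers are $1$-forthcoming with probability at least $\pi$. A proposer who switches to withholding therefore obtains expected utility at least $\pi(1-\varepsilon)B$. Each proposer's equilibrium utility is at least this large, and the utilities sum to at most $B$. Hence,

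$$\pi\le\frac1{p(1-\varepsilon)}\le\frac1p+\varepsilon .$$

Finally, when everything is submitted, some proposer has utility at most $B/p<(1-\varepsilon)B$. This proposer gains by withholding. $\square$

Let us note some consequences. First, the gain from withholding is essentially as large as possible. For large $p$ and small $\varepsilon$, some proposer goes from almost nothing to almost the whole budget. So no EJR rule limits this gain to a fixed fraction of the budget below $1$.

Second, under a deterministic EJR rule, no pure Nash equilibrium of our game satisfies full EJR, since the probability in question is either $0$ or $1$.

Third, the theorem applies to every axiom that implies EJR for unit costs, including core stability. Its first part also holds for rules that provide EJR only in terms of expected satisfaction. To see this, note that the proof of Lemma 4.2 only adds up weights, so it remains valid if each weight is multiplied by the project's funding probability.

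Fourth, the mere failure of submission-proofness needs only a moderate electorate. For $p=4$, $r=1$, $q=2$, $N=241$, and $L=1$, we have $n=B=1687$. By Lemma 4.2, each of the four proposers can secure $422>B/4$ funded projects.

One might suspect that the impossibility is caused by rounding, or by insisting on exact guarantees. This is not the case.

**Theorem 4.4.** *In the multiwinner setting:*

1. *For $\lambda>29/30$, no submission-proof rule satisfies $\lambda$-EJR, even for seven proposers.*
2. *For each $\mu>5/6$, there is a PSG with three proposers such that, under every EJR rule, every equilibrium violates full $\mu$-EJR with positive probability.*

*Proof.* For the first part, let $p=7$, $r=1$, and $q=4$, so that $a=7$, $b=4$, and $D=14$. Fix $\lambda'\in(29/30,\lambda)$. Then

$$g(\lambda',1)=\tfrac27\,(15\lambda'-14)>\tfrac17 .$$

Choose $L$ so large that $\lambda$-EJR implies $\lambda'$-fairness, and $N$ so large that the bound (4) exceeds $B/7$. When the others submit everything, each of the seven proposers obtains more than $B/7$ by withholding. So at least one of them gains.

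For the second part, let $p=3$ and $r=1$, and fix $\mu'\in(5/6,\mu)$. For large $q$ we have

$$g(1,\mu')=\frac{q\,(2\mu'-1)}{2q+2}>\frac13 .$$

Choose $L$ so large that $\mu$-EJR implies $\mu'$-fairness, and $N$ so large that the bound (4) exceeds $B/3$. Suppose that an equilibrium satisfies full $\mu$-EJR with probability $1$. By Lemma 4.3, all proposers are $\mu'$-forthcoming with probability $1$. Then each of the three can obtain more than $B/3$ by withholding, which is a contradiction. $\square$

We did not optimize these constants. By increasing $L$, both statements remain true if the guarantee $\lfloor\lambda\ell\rfloor$, respectively $\lfloor\mu\ell\rfloor$, is lowered by any fixed number of projects.

So far, the proposers could only submit sets of projects, and the rule had to satisfy EJR for the submitted ones. A designer might drop both restrictions and aim only at full EJR in equilibrium. We show that this fails once the proposers are uncertain about each other's projects, a setting whose study was suggested in [11].

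A *mechanism* may use arbitrary messages and may depend on the prior distribution of the project sets. We require only three properties:

- Its outcome respects the budget and consists of projects that the proposers actually own.
- The distribution of the outcome depends only on the proposers' behavior.
- A proposer can behave in any way that would be possible if they owned fewer projects.

Full EJR now refers to the projects that the proposers turn out to own.

**Theorem 4.5.** *There is a multiwinner instance with two proposers, whose project sets are private and independently distributed, such that in every Bayes–Nash equilibrium of every mechanism, the outcome violates full EJR with probability at least $1/9$.*

*Proof.* Take the game from Theorem 4.1 with $p=2$ and $\varepsilon=1/19$. Independently, each proposer is *rich* with probability $3/4$, and then owns all their projects from this game. Otherwise the proposer is *poor* and lacks the flagships.

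Fix an equilibrium. Let $\eta_j$ be the probability that full EJR fails, conditioned on $j$ being poor and the other proposer being rich. In this event the existing projects are exactly those submitted when $j$ alone withholds. So, by (4), every outcome satisfying full EJR gives $j$ at least $\frac{18}{19}B$. Thus a poor proposer $j$ has expected utility at least

$$\tfrac34\,(1-\eta_j)\,\tfrac{18}{19}\,B .$$

A rich proposer can imitate a poor one, and the project sets are independent, so the same bound holds when $j$ is rich. The two expected utilities sum to at most $B$, which gives $\eta_1+\eta_2\ge16/27$. The two conditioning events are disjoint and have probability $3/16$ each. Hence full EJR fails with probability at least $\frac3{16}\cdot\frac{16}{27}=\frac19$. $\square$

## 5 What Submission-Proof Rules Can Achieve

We now show that the picture changes if we weaken the axiom or restrict the preferences.

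The *Serial Budgeting* rule gives each voter $B/n$ units of money and considers the proposers in the order $1,\dots,p$. In the turn of proposer $j$, it funds a subset of $s_j$ of maximum total cost among those affordable with the remaining money, and it charges the supporters accordingly. All ties are broken in a fixed way that does not depend on the later proposers. This is the online Greedy Budgeting rule of Do et al. [7], modified so that each proposer's projects arrive together and are used in the way that is best for their owner.

**Theorem 5.1.** *For arbitrary costs, Serial Budgeting is submission-proof and satisfies PJR-x. In every equilibrium, its outcome satisfies full PJR-x with probability $1$.*

*Proof.* The money available in the turn of $j$ depends only on $s_1,\dots,s_{j-1}$. The utility of $j$ is the maximum cost of an affordable subset of $s_j$, which cannot decrease when $s_j$ grows. So the rule is submission-proof.

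Consider an equilibrium. Switching to $P_j$ is at least as good for $j$ in every strategy profile, and it is no better in expectation. Hence, with probability $1$, the set funded in the turn of $j$ has maximum cost among the affordable subsets of $P_j$. After this turn, the supporters of each unfunded project $c\in P_j$ hold less than $\mathrm{cost}(c)$, since otherwise $c$ could be added to this set. Balances never increase, so the same is true at the end.

Let all members of $G$ approve $T$, where $\mathrm{cost}(T)\le|G|B/n$, and let $c\in T$ be unfunded. The members of $G$ started with at least $\mathrm{cost}(T)$ and ended with less than $\mathrm{cost}(c)$. So they spent more than $\mathrm{cost}(T)-\mathrm{cost}(c)$, each of them only on projects that they approve. This is full PJR-x.

The same argument, with $s_j$ in place of $P_j$, gives PJR-x for the submitted projects in every strategy profile. $\square$

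The rule runs in time $2^{\max_j|s_j|}$ times a polynomial, so it is efficient when each proposer has few projects.

Like MES, the rule may leave money unspent. In the multiwinner setting, we can fill the empty seats with submitted projects of proposers $p,p-1,\dots,1$, in this order. If $m_k$ projects of proposer $k$ were funded originally, then $j$ ends with

$$\max\Bigl(m_j,\ \min\Bigl(|s_j|,\ B-\sum_{k<j}m_k-\sum_{k>j}|s_k|\Bigr)\Bigr)$$

funded projects. This number is nondecreasing in $s_j$. So the completed rule is still submission-proof and satisfies PJR for the submitted projects.

The same modification applies to the Online Greedy Cohesive algorithm of Do et al. [7], and it gives an approximation of EJR. Let $H=1+\frac12+\dots+\frac1B$.

**Proposition 5.2.** *In the multiwinner setting, there is a deterministic submission-proof rule that knows the owners and satisfies $(1/H)$-EJR.*

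*Proof.* Call an unfunded project *eligible* if, for some integer $t\ge1$, at least $Htn/B$ of its supporters approve fewer than $t$ funded projects each. Consider the proposers in order. In the turn of $j$, fund a longest sequence of projects from $s_j$ in which each project is eligible when it is added, breaking ties independently of the later proposers. As before, enlarging $s_j$ cannot hurt $j$.

To check the budget, split the cost of each funded project equally among the voters who witness its eligibility. If such a voter approves $u$ previously funded projects, then $u+1\le t\le B$, and they pay at most $\frac{B}{nH(u+1)}$. Each payment increases $u$, so each voter pays at most $B/n$ in total.

Finally, suppose that all members of an $\ell$-cohesive group approve fewer than $t=\lfloor\ell/H\rfloor$ funded projects. Then one of their common projects is unfunded. It was eligible at the end of its owner's turn, which contradicts the choice of a longest sequence. $\square$

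The game from Section 4 relies on sets of supporters that cross each other, and this is unavoidable. For laminar preferences, MES and Phragmén's rule still admit multiwinner games without pure equilibria [11], but another rule avoids the problem.

**Theorem 5.3.** *In the multiwinner setting with laminar preferences, there is a deterministic polynomial-time rule that ignores ownership, is submission-proof, and satisfies EJR.*

*Proof.* Consider the submitted projects in order of decreasing number of supporters, with a fixed tie-breaking order. Fund a project if, together with those already funded, it is affordable from the initial balances of $B/n$.

For a set $Z$ of voters, let $\kappa(Z)=\lfloor|Z|B/n\rfloor$. We claim that $W$ is affordable if and only if, for each $Z\in\{S(c):c\in C\}$, at most $\kappa(Z)$ projects of $W$ have all their supporters in $Z$. Necessity is clear. For sufficiency, take any $W'\subseteq W$. The maximal sets of supporters in $W'$ are disjoint, so $|W'|\le\frac Bn\bigl|\bigcup_{c\in W'}S(c)\bigr|$. By the max-flow min-cut theorem, $W$ is affordable.

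Thus the affordable sets form a laminar matroid, and our rule is the greedy algorithm for it. A submitted project is funded exactly when it is not spanned by the earlier submitted ones. So, if a proposer withholds some projects, then all funded projects of the other proposers remain funded. The total number of funded projects is the rank of the submitted set, and it does not increase. Hence the proposer does not gain.

For EJR, take an $\ell$-cohesive group $G$. If all its common projects are funded, we are done, so let $c$ be an unfunded one. When $c$ was considered, there was a set $Z\supseteq S(c)$ containing all supporters of $\kappa(Z)$ already funded projects. Each of these projects has at least $|S(c)|$ supporters. By laminarity, its set of supporters either contains $S(c)$ or is disjoint from it.

Projects of the second kind are paid for by $Z\setminus S(c)$. Since $|S(c)|B/n\ge\ell$, there are at most $\kappa(Z\setminus S(c))\le\kappa(Z)-\ell$ of them. So at least $\ell$ projects are of the first kind, and every member of $G$ approves them. $\square$

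## 6 Related Work

Our model is that of Faliszewski et al. [11], who study equilibria and best responses under specific rules. They also observe that full submission is dominant under multiwinner approval voting, which is not proportional, and that it is an equilibrium under MES and Phragmén's rule for unit costs and party-list preferences. Other work lets the proposers choose costs [10] or merge projects [12], or studies incentives in a shortlisting stage [15]. This research goes back to strategic candidacy in single-winner elections [9].

Peters [13] proved that proportional committee rules satisfying a weak efficiency condition can be manipulated by *voters*. Our voters are sincere and we assume no efficiency. The boundary also lies elsewhere: his theorem applies already to a weakening of justified representation, whereas for proposers PJR is attainable and EJR is not.

The closest technical work is that of Do et al. [7] on committees chosen online. Our first two positive results are adaptations of their algorithms, and the PJR-x argument is the usual one for priceable outcomes [3, 14]. They also prove that online rules must lose a logarithmic factor in EJR. This does not imply our impossibility, as a submission-proof rule sees all submissions before it decides anything.

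Finally, agents who hide items are studied in mechanism design without money, for assignment [8], knapsack [4, 6], and exchange systems [5]. The objective there is to approximate total value. The last step of our proofs, where the amounts that the agents can secure by hiding add up to more than is available, is familiar from lower bounds in this area, e.g., for kidney exchange [1]. Our contribution is a game in which EJR alone forces almost the entire budget to whichever proposer hides.

## 7 Conclusion

We have shown that the incentive to withhold projects is inherent in EJR. Knowing the owners and randomizing do not remove it, and in the worst case it is worth almost the whole budget. PJR, on the other hand, can be guaranteed in every equilibrium by a rule that knows the owners. So the choice between these two axioms determines whether a designer can make full submission optimal in every game.

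Several questions remain open. Our results show that the equilibria of EJR rules can be unfair, but they do not decide whether some EJR rule always has a pure equilibrium. For deterministic submission-proof rules, there is a gap between the approximation factors $1/H$ and $29/30$. It would also be useful to know whether submission-proofness and PJR can be combined in polynomial time.
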